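# A Short Proof of the OTTER Solution Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

OTTER infers a gene regulatory network by fitting its two Gram matrices to observed data. Weighill et al. describe the solutions of this non-convex problem by pairing the eigenvectors of the two observations. We give a short, self-contained proof of this description from one Hessian identity and one induction. The first-order optimality condition bounds each singular value from above, and the second-order condition bounds it from below by the same number. The argument uses no trace inequality, compares no permutations, and has no special case for repeated eigenvalues. It removes the technical hypothesis of the original theorem and shows that every local minimum is global. It also corrects the printed rule for pairing eigenvalues, which can fail: descending order is always optimal.

## 1 Introduction

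A gene regulatory network records which transcription factors act on which genes. Its weight matrix $W$ is hard to measure, whereas protein interactions $P$ and gene co-expression $C$ are readily available. The OTTER problem of Weighill et al. [8] asks for a matrix with $WW^T\approx P$ and $W^TW\approx C$. Their main theorem states that the solutions take their left singular vectors from $P$, their right singular vectors from $C$, and their singular values from an explicit formula.

The difficulty is that $P$ and $C$ have many pairings of eigenvectors, and even continuous families of them when eigenvalues repeat. Our goal is to find the optimal ones without examining the others.

**Contributions** 1) We prove the solution theorem for all symmetric $P$ and $C$, using only the spectral theorem, the singular value decomposition, and elementary calculus. Condition (4) of [8] is not needed. 2) The same proof shows that every stationary point other than a solution has a direction of negative curvature. 3) We determine exactly which pairings are optimal, and give counterexamples to the pairing rule in Eq. (3) of [8].

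**Related work** Statements and numbers quoted from [8] refer to the preprint. Its proof is in a supplement that we have not seen.

The closest other work is by Gao, Li, and Shen [4]. Their weighted trace-penalty function is the OTTER objective up to transposition, a change of basis, and constants. Their Theorems 2.1–2.3 give the stationary points, the minimizers, and the absence of other local minima. They assume one simple spectrum, a gap in the other, and parameters for which the solutions have full rank. They derive a commutation relation, classify all stationary points, exclude deficient rank and wrong eigenvalues by exchange arguments, and apply the rearrangement inequality. Local minima take a further argument. Our proof bypasses these steps and needs none of these assumptions. A second route, through Fan's trace inequality [3, 7], is discussed in Sec. 4.

Excluding stationary points by negative curvature is a classical idea [1, 2], and a single well-chosen direction is known to suffice in many low-rank problems [5]. Our direction is related to the $2\times2$ Hessian blocks computed at minimizers in [4, Thm. 2.4]. Similar quartic objectives are studied in [6, 9], and [9] finds the minimizers through von Neumann's trace inequality. To our knowledge, the identity in Prop. 2 and its use to determine the singular values are new.

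## 2 Theoretical framework

Let $P\in\mathbb R^{m\times m}$ and $C\in\mathbb R^{n\times n}$ be symmetric with $m\le n$, and let $\lambda\in[0,1]$ and $\gamma\in\mathbb R$. We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, $\|X\|^2=\langle X,X\rangle$, and $t_+=\max(t,0)$. OTTER minimizes

$$f(W)=\frac{1-\lambda}{4}\|WW^T-P\|^2+\frac{\lambda}{4}\|W^TW-C\|^2+\frac{\gamma}{2}\|W\|^2 \tag{1}$$

over $W\in\mathbb R^{m\times n}$. Set

$$A=(1-\lambda)P,\qquad B=\lambda C-\gamma I,\qquad K=(1-\lambda)\|P\|^2+\lambda\|C\|^2.$$

Since $\|WW^T\|=\|W^TW\|$, expanding the squares gives

$$4f(W)=K+\|WW^T\|^2-2\langle W,\,AW+WB\rangle. \tag{2}$$

Let $p_1\ge\dots\ge p_m$ and $c_1\ge\dots\ge c_n$ be the eigenvalues of $P$ and $C$. Those of $A$ and $B$ are $\alpha_i=(1-\lambda)p_i$ and $\beta_j=\lambda c_j-\gamma$, again in descending order. Put

$$a_i=\alpha_i+\beta_i=(1-\lambda)p_i+\lambda c_i-\gamma\qquad(i\le m).$$

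An *ordered eigenbasis* is an orthonormal eigenbasis whose $i$-th vector belongs to the $i$-th largest eigenvalue.

**Theorem 1.** *For $W\in\mathbb R^{m\times n}$, the following are equivalent.*

*(a) $W$ is a global minimizer of $f$.*

*(b) The gradient of $f$ vanishes at $W$, and the Hessian there is positive semidefinite.*

*(c) There are ordered eigenbases $(u_i)$ of $A$ and $(v_j)$ of $B$ such that*

$$W=\sum_{i=1}^m\sqrt{(a_i)_+}\;u_iv_i^T. \tag{3}$$

*The minimum value is $\frac14\big(K-\sum_i(a_i)_+^2\big)$.*

Complete proofs of all three numbered statements are in the supplement at the end of this paper.

In the notation of [8], take any spectral decompositions $P=U_pD_pU_p^T$ and $C=V_cD_cV_c^T$ in descending order. Thm. 1 says that $W^*=U_pD_wV_c^T$ is a solution, where

$$d_{w,ii}=\sqrt{\max\big((1-\lambda)d_{p,ii}+\lambda d_{c,ii}-\gamma,\,0\big)}.$$

Terms with $d_{w,ii}=0$ drop out of (3), so their singular vectors need not be eigenvectors. For $0<\lambda<1$, the ordered eigenbases of $A$ and $B$ are those of $P$ and $C$, so there are no other solutions. For $\lambda=0$ the orthonormal basis $(v_j)$ is arbitrary, and for $\lambda=1$ the basis $(u_i)$ is. Changing signs in (3) gives $2^r$ distinct solutions, where $r$ is the number of positive $a_i$. Non-symmetric data can be replaced by their symmetric parts, which changes $f$ by a constant.

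### 2.1 The first-order condition

By (2), $\nabla f(W)=WW^TW-AW-WB$. A stationary point therefore satisfies

$$WW^TW=AW+WB. \tag{4}$$

If $u,v$ are unit singular vectors for a singular value $\sigma>0$, multiplying by $u^T$ and $v$ and dividing by $\sigma$ gives

$$\sigma^2=u^TAu+v^TBv. \tag{5}$$

In particular, every positive singular value satisfies $\sigma^2\le a_1$.

### 2.2 The second-order condition

Differentiating the gradient in a direction $Z$ gives the Hessian

$$H(Z)=WW^TZ+WZ^TW+ZW^TW-AZ-ZB. \tag{6}$$

In one particular direction, its quadratic form factors completely.

**Proposition 2.** *Let $W$ satisfy (4). Let $x,y$ be unit vectors with $Ax=\alpha x$ and $By=\beta y$, and put $a=\alpha+\beta$. Then $Z=a\,xy^T-(Wy)(W^Tx)^T$ satisfies*

$$\langle Z,H(Z)\rangle=-a\,\big(a-\|W^Tx\|^2\big)\big(a-\|Wy\|^2\big). \tag{7}$$

The direction can be read as an exchange of partners. The matrix $W$ pairs $x$ with $W^Tx$ and $y$ with $Wy$. Moving along $Z$ begins to pair $x$ with $y$, and their former partners with each other.

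Let $\sigma_1$ be the largest singular value of $W$. If $\sigma_1^2<a_1$, then (7) is negative for leading eigenvectors $x,y$. So a nonzero minimizer has $\sigma_1^2=a_1$, and (5) forces its leading singular vectors to be leading eigenvectors. The proof of Thm. 1 repeats this step for each singular value.

## 3 Relation to eigenvalue matching

The theorem in [8] permutes the eigenvalues of $C$ before pairing them with those of $P$. Fix ordered eigenbases $(u_i)$ of $P$ and $(v_j)$ of $C$. For a permutation $\pi$ of $\{1,\dots,n\}$, let

$$a_i^\pi=\alpha_i+\beta_{\pi(i)},\qquad W_\pi=\sum_{i=1}^m\sqrt{(a_i^\pi)_+}\;u_iv_{\pi(i)}^T.$$

Eq. (3) of [8] selects $\pi$ by minimizing

$$J(\pi)=\sum_{i=1}^m\Big[\frac{\lambda(1-\lambda)}2\big(p_i-c_{\pi(i)}\big)^2-\frac\lambda2c_{\pi(i)}^2+(1-\lambda)\gamma\,c_{\pi(i)}\Big].$$

**Proposition 3.** *$W_\pi$ minimizes $f$ if and only if $\pi$ maximizes $\sum_i(a_i^\pi)_+^2$. The identity permutation always does. Moreover, for a constant $J_0$ independent of $\pi$,*

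$$J(\pi)=J_0-\frac12\sum_{i=1}^m(a_i^\pi)^2+(1-2\lambda)\gamma\sum_{i=1}^m c_{\pi(i)}. \tag{8}$$

Hence the printed rule selects exactly the optimal permutations whenever $(1-2\lambda)\gamma=0$ and $\alpha_m+\beta_n\ge0$. This includes all positive semidefinite data with $\gamma=0$.

In general, (8) differs from the correct criterion in two ways. It has an extra linear term, which disappears if the coefficient $(1-\lambda)\gamma$ in $J$ is replaced by $\lambda\gamma$. It also omits the positive part.

**Counterexamples** Either difference can cause a wrong answer. Take $P=(4)$ and $C=\operatorname{diag}(4,0)$, and let $\tau$ be the transposition. For $m=1$, Condition (4) of [8] reduces to $2p_1^2/\lambda^2>0$, so it holds here.

| $\lambda$ | $\gamma$ | $J(\mathrm{id})$ | $J(\tau)$ | $W_{\mathrm{id}}$ | $W_\tau$ | $f(W_{\mathrm{id}})$ | $f(W_\tau)$ |
|---|---|---|---|---|---|---|---|
| $1/4$ | $2$ | $4$ | $3/2$ | $(\sqrt2,\,0)$ | $(0,\,1)$ | $3$ | $15/4$ |
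| $1/2$ | $7/2$ | $3$ | $2$ | $(1/\sqrt2,\,0)$ | $(0,\,0)$ | $63/16$ | $4$ |

In both rows the rule selects $\tau$, although $W_\tau$ is not a minimizer. The first failure comes from the linear term and the second from the missing positive part. This clause of the original theorem therefore has to be corrected. Prop. 3 establishes it in every instance in which it is true.

## 4 Relation to trace inequalities

Fan's inequality states that symmetric matrices $A,B$ of equal size, with descending eigenvalues $\alpha_i,\beta_i$, satisfy $\operatorname{tr}(AB)\le\sum_i\alpha_i\beta_i$. Equality holds exactly when they share an ordered eigenbasis [3, 7]. Applying it in (2) to the pairs $(A,WW^T)$ and $(B,W^TW)$ quickly gives the minimum value of $f$.

That route leaves the main work to the citation, since the minimum value gives the inequality straight back. Adding a multiple of $I$ to $A$ changes both sides of Fan's inequality equally, so assume that $A+B$ is positive semidefinite. Take $\lambda=\frac12$, $\gamma=0$, $P=2A$, $C=2B$, and $W=(A+B)^{1/2}$. Then (2) and Thm. 1 give

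$$\|A+B\|^2=K-4f(W)\le\sum_i(\alpha_i+\beta_i)^2,$$

and expanding both sides yields the inequality.

A self-contained description of all solutions along that route must prove the inequality and its equality case. It must then merge two eigenbases into one singular value decomposition when singular values repeat. Our argument replaces these steps by (7), and it works with any singular value decomposition of $W$.

## 5 Discussion

The first- and second-order conditions alone determine the solutions of OTTER. This has two consequences for the algorithms in [8]. The spectral method needs no search over permutations: sorting both spectra, used there as a simplification in the synthetic experiments, is exactly optimal for every $\lambda$ and $\gamma$. Gradient descent cannot be trapped in a non-global local minimum, because none exists. Saddle points remain, and choosing among the global minimizers still requires prior information about the network.

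## Supplement

Sections S.1 and S.2 together prove the main theorem. Neither uses a result from the references.

### S.1 Proof of Proposition 2

Write $L=WW^T$, $R=W^TW$, $E=xy^T$, and $M=WE^TW$, so that $Z=aE-M$. We have $AE+EB=aE$. Eq. (4) says that $(L-A)W=WB$ and that $W(R-B)=AW$. By (6),

$$
\begin{aligned}
H(E)&=LE+ER+M-aE,\\
H(M)&=LER+(L-A)M+M(R-B)\\
&=LER+W(BE^T+E^TA)W=LER+aM.
\end{aligned}
$$

The terms in $M$ cancel in $aH(E)-H(M)$, leaving

$$H(Z)=-(aI-L)\,xy^T\,(aI-R).$$

The inner product of this matrix with $M=(Wy)(W^Tx)^T$ has the scalar factor

$$x^T(aI-L)Wy=x^T(aW-AW-WB)y=0.$$

Hence $\langle Z,H(Z)\rangle=a\langle E,H(Z)\rangle=-a\,(a-x^TLx)(a-y^TRy)$, which is (7). ∎

### S.2 Proof of Theorem 1

**(a) ⇒ (b).** These are the usual necessary conditions for a minimum.

**(b) ⇒ (c).** Take any singular value decomposition $W=\sum_{i=1}^m\sigma_iu_iv_i^T$ with $\sigma_1\ge\dots\ge\sigma_m\ge0$. Let $i\le m$, and suppose inductively that

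$$Au_j=\alpha_ju_j,\qquad Bv_j=\beta_jv_j,\qquad\sigma_j^2=a_j\qquad\text{for all }j<i.$$

On the invariant subspaces $\{u_1,\dots,u_{i-1}\}^\perp$ and $\{v_1,\dots,v_{i-1}\}^\perp$, the largest eigenvalues of $A$ and $B$ are $\alpha_i$ and $\beta_i$. Choose corresponding unit eigenvectors $x$ and $y$ in these subspaces. Then $\|W^Tx\|\le\sigma_i$ and $\|Wy\|\le\sigma_i$. If $a_i>\sigma_i^2$, then (7) is negative, contrary to (b). So $a_i\le\sigma_i^2$.

If $\sigma_i>0$, then (5) gives

$$a_i\le\sigma_i^2=u_i^TAu_i+v_i^TBv_i\le\alpha_i+\beta_i=a_i.$$

Thus $\sigma_i^2=a_i$, and both Rayleigh quotients attain their maxima on the two subspaces. It follows that $Au_i=\alpha_iu_i$ and $Bv_i=\beta_iv_i$, and the induction continues.

If $\sigma_i=0$, then $a_i\le0$. Hence $\sigma_j=0=(a_j)_+$ for all $j\ge i$, and we stop.

Completing the eigenvectors found to ordered eigenbases gives (3).

**(c) ⇒ (a).** By (2), all matrices of the form (3) have the same value,

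$$4f(W)=K+\sum_{i=1}^m\big[(a_i)_+^2-2a_i(a_i)_+\big]=K-\sum_{i=1}^m(a_i)_+^2. \tag{9}$$

Since $\|WW^T\|^2\ge\|W\|^4/m$, we have $f(W)\to\infty$ as $\|W\|\to\infty$, so a global minimizer exists. By the two preceding implications it has the form (3). The common value (9) is therefore the minimum. ∎

### S.3 Proof of Proposition 3

The computation in (9) also gives $4f(W_\pi)=K-\sum_i(a_i^\pi)_+^2$. By Thm. 1, $W_{\mathrm{id}}$ is a global minimizer, which proves the first two claims. Adding $\frac12(a_i^\pi)^2$ to the $i$-th summand of $J(\pi)$ gives

$$\frac{\lambda(1-\lambda)}2p_i^2+\frac12\big((1-\lambda)p_i-\gamma\big)^2+(1-2\lambda)\gamma\,c_{\pi(i)}.$$

Only the last term depends on $\pi$, so summing over $i$ proves (8). ∎
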